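# MINIMAX INEQUALITIES ON INTERVAL SPACES WITH CONTINUOUS CONVEX SEGMENTS

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Consider functions $f\le g$ on a product $X\times Y$ of nonempty sets and a mapping $\varphi:X\to Y$. JOÓ and KASSAY [8] investigated, without linear structure, the inequalities

(A) $$\inf_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}g(x,y),$$

(B) $$\inf_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}g(x,\varphi(x)).$$

Their main result ([8], Theorem 1.3) contains the inequalities of KY FAN [4] and BRÉZIS–NIRENBERG–STAMPACCHIA [2]. It gives (B) when $Y$ is pseudoconvex, that is, when the hull of every finite set is, face by face, a continuous image of a simplex. For $f=g$, inequality (A) can be treated in the much poorer *interval spaces* of STACHÓ [16], where one knows only that any two points $a,b$ lie in a prescribed connected set $[a,b]$. Problem (B) in interval spaces was left open in [8].

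We give the following answer. In an arbitrary interval space Ky Fan's inequality is false, even for a continuous function on a circle. It is true if the space is Hausdorff, $[a,a]=\{a\}$, and the intervals are compact, convex and depend continuously on their end points. Thus the simplices of all dimensions required in [8] may be replaced by a condition on the hulls of *two* points. Among Hausdorff spaces with compact and continuously varying two-point hulls, the connectedness of these hulls is *necessary and sufficient* for Ky Fan's inequality to hold on all compact convex sets. Our main result, Theorem 2.2, covers the new spaces and contains Theorem 1.3 of [8].

Let us compare this with earlier work. The extensions of (B) and of the KKM theorem due to HORVATH [6], PARK–KIM [12] and FORGÓ–JOÓ [5] assume contractible sets or continuous simplices in every dimension. SAVELIEV [14] and XIANG–XIA–CHEN [21] admit multivalued simplices. In the abstract convex spaces of PARK [11] the KKM property is an axiom, which has to be verified in each case; it is known, for instance, for connected ordered spaces. The theorems on interval spaces of KINDLER–TROST [10], KINDLER [9] and XU–WU [22] rest on connectedness, but they ask more of the functions than Ky Fan's inequality does.

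The closest results known to us are those of VAN DE VEL [17], [18] (see also [14], section 12), who obtains selection and fixed point theorems from the connectedness of convex sets. He assumes in addition that the whole hull operation is uniformly continuous, that the hulls of all finite sets are compact, and that disjoint convex sets can be separated by complementary convex sets (axiom $S_4$). Of these three assumptions we keep, for (A), (B) and Browder's fixed point theorem, only the compactness and continuity of two-point hulls. Selection theorems are not considered here.

The essential new step is Theorem 1.1 in section 1, which shows that our hypotheses force acyclicity in all dimensions. From there we proceed along known lines: section 2 treats (B), section 3 fixed points, and section 4 treats (A) for two functions. Section 5 contains the converse and the counterexamples.

## 1. Segment spaces and acyclicity

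DEFINITION 1.1. A *segment space* is a Hausdorff space $Z$ in which a compact set $[a,b]$, called a segment, is assigned to each pair $a,b\in Z$, so that

(1) $a,b\in[a,b]$ and $[a,a]=\{a\}$;

(2) $c,d\in[a,b]$ implies $[c,d]\subset[a,b]$;

(3) $\{(a,b):[a,b]\subset U\}$ is open for every open $U\subset Z$.

A set $C$ is *convex* if $[a,b]\subset C$ for all $a,b\in C$, and $\operatorname{co}A$ is the smallest convex set containing $A$. The space is *continuous* if

(4) $\{(a,b):[a,b]\cap U\ne\emptyset\}$ is open for every open $U\subset Z$.

It is *regular* if

(5) whenever $a\ne b$ and finitely many open sets each meet $[a,b]$, some convex proper subset of $[a,b]$ meets each of them.

Conditions (3) and (4) together mean continuity in the Vietoris topology. Axioms similar to (1)–(3) occur in RUMP–SANTOSO [13], where the segments are linearly ordered. Ours may have any dimension.

PROPOSITION 1.1. *A segment space with connected segments is regular in each of the following cases:*

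(a) *it is continuous;*

(b) *every segment $K$ with more than one point has a point $e$ such that $K\setminus\{e\}$ is convex.*

PROOF. Let $K=[a,b]$, $a\ne b$, and let $O_1,\dots,O_k$ be open sets meeting $K$.

(a) Put $W=\{x\in K:[a,x]\neq K\}$. This set is open in $K$, by (3) applied to the sets $Z\setminus\{y\}$, $y\in K$. We have $a\in W$ and $b\notin W$. As $K$ is connected, there is $w\in\overline W\setminus W$. Then $[a,w]=K$ meets every $O_i$. By (4) the same holds for $[a,x]$ with some $x\in W$, and $[a,x]$ is a convex proper subset of $K$.

(b) The point $e$ is not isolated in $K$, so $K\setminus\{e\}$ meets every $O_i$. ∎

We fix a field of coefficients for the whole paper. For a nonempty compact Hausdorff space $A$, let $H^q(A)$ be its *reduced* Čech (Alexander–Spanier) cohomology, with $H^{-1}(A)=0$. We call $A$ *acyclic* if all these groups vanish. A *cover* always means a finite open cover.

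Let $K$ be compact Hausdorff, $\mathcal U$ a cover of $K$ and $A\subset K$. Denote by $V(A,\mathcal U)$ the simplicial complex whose simplices are the nonempty finite subsets of $A$ lying in a member of $\mathcal U$. We use the following standard facts about nonempty closed sets $A,B\subset K$ (see [15], Chapter 6, and [3]).

(H1) $H^q(A)$ is the direct limit, under refinement of $\mathcal U$, of the reduced cohomology groups of $V(A,\mathcal U)$. These are finite dimensional, since they are isomorphic to those of a finite nerve.

(H2) A class in $H^q(K)$ which vanishes on $A$ vanishes on a closed neighbourhood of $A$.

(H3) If $A\cap B\neq\emptyset$, the sequence $H^{q-1}(A\cap B)\to H^q(A\cup B)\to H^q(A)\oplus H^q(B)$ is exact.

(H4) The product of two acyclic compact Hausdorff spaces is acyclic. This is a case of the Vietoris–Begle theorem.

We shall also need labelled points. Given a set $E$, a mapping $\pi:E\to K$ and $A\subset E$, let $V(A,\mathcal U)$ consist of the nonempty finite $\tau\subset A$ for which $\pi(\tau)$ lies in a member of $\mathcal U$. The simplicial map $\pi:V(A,\mathcal U)\to V(\pi(A),\mathcal U)$ induces isomorphisms in homology. Indeed, any section $s:\pi(A)\to A$ is simplicial, $\pi s$ is the identity, and $s\pi$ is contiguous to the identity.

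The first lemma is the usual acyclic carrier construction.

LEMMA 1.1. *Let $L$ be a finite simplicial complex and let $A(\sigma)\subset E$, $\sigma\in L$, increase with $\sigma$. Suppose that each $\pi(A(\sigma))$ is nonempty and compact, and that $H^{\dim\sigma-1}(\pi(A(\sigma)))=0$. Then for every cover $\mathcal U$ of $K$ there is an augmentation preserving chain map $c$ from $L$ to $V(E,\mathcal U)$ such that each $c(\sigma)$ is a chain of $V(A(\sigma),\mathcal U)$.*

PROOF. Let $B\subset K$ be nonempty and compact with $H^q(B)=0$, and let $\mathcal W$ be a cover. By (H1), a single refinement $\mathcal W'$ annihilates the whole reduced $q$-th cohomology of $V(B,\mathcal W)$. By duality over a field, every reduced $q$-cycle of $V(B,\mathcal W')$ bounds in $V(B,\mathcal W)$. By the preceding remark the same is true with $B$ replaced by any $A\subset E$ such that $\pi(A)=B$.

Let $m=\dim L$. We can therefore choose successive refinements $\mathcal U_m=\mathcal U,\mathcal U_{m-1},\dots,\mathcal U_0$ such that, for every $k$-simplex $\sigma$ with $k\geq1$, each reduced $(k-1)$-cycle of $V(A(\sigma),\mathcal U_{k-1})$ bounds in $V(A(\sigma),\mathcal U_k)$.

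For a vertex $v$ let $c(v)$ be a point of $A(v)$. Proceeding by induction on $k=\dim\sigma$, we find that $c(\partial\sigma)$ is a reduced cycle of $V(A(\sigma),\mathcal U_{k-1})$. Take for $c(\sigma)$ a chain of $V(A(\sigma),\mathcal U_k)$ with this boundary. ∎

Now let $Z$ be a segment space. A set $T$ is *star-shaped* about $a\in T$ if $[a,x]\subset T$ for all $x\in T$. Unions and intersections of sets star-shaped about $a$ are star-shaped about $a$. Put
$$a*A=\bigcup_{x\in A}[a,x],\qquad S(A)=\bigcup_{x,y\in A}[x,y],$$
and let $S^k$ be the $k$-th iterate of $S$, with $S^0(A)=A$. If $A$ is nonempty and compact, then $a*A$ contains $A$, is compact by (3), and is star-shaped about $a$ by (2). From (1) and (3) we get, by induction on $k$,

(6) every neighbourhood $U$ of a point contains an open neighbourhood $O$ of it with $S^k(O)\subset U$.

LEMMA 1.2. *Let $u$ map the vertices of a finite complex $L$ into a segment space. There are compact star-shaped sets $B(\sigma)$, $\sigma\in L$, increasing with $\sigma$, such that*
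$$B(\sigma)\subset S^{\dim\sigma}(u(\sigma))\subset\operatorname{co}u(\sigma).$$

PROOF. For a vertex put $B(v)=\{u(v)\}$. If $\dim\sigma\ge1$, choose a vertex $v$ of $\sigma$ and put $B(\sigma)=u(v)*\bigcup_{\tau\subsetneq\sigma}B(\tau)$. All assertions follow by induction on the dimension. ∎

The next argument is in substance that of WALLACE [19].

LEMMA 1.3. *Let $p\ge0$ and suppose that $H^{p-1}$ vanishes for all compact star-shaped subsets of a segment space. Let $T$ be compact and star-shaped about $a$. If $\eta\in H^p(T)$ vanishes on $[a,x]$ for every $x\in T$, then $\eta=0$.*

PROOF. By (H2) and (3), each $x\in T$ has a compact neighbourhood $A$ in $T$ such that $\eta$ vanishes on $a*A$. Hence $T=T_1\cup\dots\cup T_k$, where each $T_i$ is compact and star-shaped about $a$, and $\eta$ vanishes on $T_i$. The sets $(T_1\cup\dots\cup T_{i-1})\cap T_i$ are compact and star-shaped, so their $H^{p-1}$ is zero. By (H3) and induction, $\eta$ vanishes on $T_1\cup\dots\cup T_i$ for every $i$. ∎

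THEOREM 1.1. *In a regular segment space every compact star-shaped set is acyclic. In particular, this holds in a continuous segment space with connected segments.*

The idea is to show that a minimal segment carrying a cohomology class violates (5). The transfer of a cycle to a nearby set in Step 3 is modelled on the theory of regular convergence (BEGLE [1], WHITE [20]).

PROOF. Let $p\ge0$ and assume that $H^q$ vanishes for all compact star-shaped sets and all $q<p$. This is true for $p=0$. By Lemma 1.3 it suffices to show that $H^p$ vanishes for all segments. Suppose that a segment $K_0$ carries a class $\eta_0\ne0$ of degree $p$.

*Step 1. A minimal segment.* Consider the nonempty compact convex subsets of $K_0$ on which $\eta_0$ does not vanish. The intersection of a chain of such sets is again such a set, by (H2), since each neighbourhood of the intersection contains a member of the chain. By Zorn's lemma there is a minimal one, $K$. Let $\eta\neq 0$ be the restriction of $\eta_0$ to $K$. Since segments are compact and convex,

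(7) $\eta$ vanishes on every segment properly contained in $K$.

The set $K$ is star-shaped about any of its points. So (7) and Lemma 1.3 show that $K$ is itself a segment. It has more than one point, because $\eta\neq0$.

*Step 2. Choice of the open sets.* Represent $\eta$ by a cohomology class $\xi$ of $V(K,\mathcal U)$, for some cover $\mathcal U$ of $K$. By (6) there is a cover $\mathcal V$ of $K$ such that $S^p(O)$ lies in a member of $\mathcal U$ for every $O\in\mathcal V$. In particular $\mathcal V$ refines $\mathcal U$. Since $\eta\ne0$, the class $\xi$ does not vanish on $V(K,\mathcal V)$. Hence this complex has a reduced $p$-cycle $z$ with
$$\langle\xi,z\rangle\ne0.\tag{8}$$

Let $L$ be the finite complex formed by the simplices occurring in $z$ and their faces. For each $p$-simplex $\rho$ of $L$ choose $O_\rho\in\mathcal V$ containing $\rho$. For each vertex $v$ of $L$ put
$$G_v=\bigcap_{\rho\ni v}O_\rho .$$
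This is an open neighbourhood of $v$ in $K$. By (5), some convex set $C\subsetneq K$ meets every $G_v$. Choose $u(v)\in C\cap G_v$.

*Step 3. Moving the cycle into $C$.* Let $B(\sigma)\subset C$ be the sets given by Lemma 1.2 for $u$. Fix $a\in C$ and put $T=a*\bigcup_{\sigma\in L}B(\sigma)$. This is a compact star-shaped subset of $C$. By (7) and Lemma 1.3, $\eta$ vanishes on $T$. So $\xi$ vanishes on $V(T,\mathcal W)$ for some cover $\mathcal W$ of $K$ refining $\mathcal U$.

Since $\dim\sigma-1<p$ for $\sigma\in L$, the induction hypothesis allows us to apply Lemma 1.1 with $E=K$, $\pi$ the identity and $A(\sigma)=B(\sigma)$. We obtain a chain map $c$ with $c(\sigma)$ in $V(B(\sigma),\mathcal W)$. Then $c(z)$ is a reduced cycle of $V(T,\mathcal W)$, and therefore
$$\langle\xi,c(z)\rangle=0.\tag{9}$$

For $\sigma\in L$ let $\Phi(\sigma)$ be the complex of *all* nonempty finite subsets of $\sigma\cup B(\sigma)$. It is acyclic and increases with $\sigma$. If $\rho$ is a $p$-simplex of $L$ containing $\sigma$, then $\sigma\cup u(\sigma)\subset O_\rho$, whence $\sigma\cup B(\sigma)\subset S^p(O_\rho)$. Thus $\Phi(\sigma)$ is a subcomplex of $V(K,\mathcal U)$.

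Both $c$ and the inclusion of $L$ into $V(K,\mathcal U)$ preserve augmentation and are carried by $\Phi$. By the acyclic carrier theorem they are chain homotopic. So $c(z)-z$ bounds in $V(K,\mathcal U)$, which contradicts (8) and (9).

This completes the induction. The last assertion follows from Proposition 1.1. ∎

In particular, the segments of a regular segment space are connected, so it is an interval space in the sense of [16].

## 2. Minimax inequalities

A *convex space* $(Y,h)$ is a set with a monotone mapping $h:2^Y\to2^Y$ such that $A\subset h(A)=h(h(A))$, $h(\emptyset)=\emptyset$ and $h(\{y\})=\{y\}$. A set $A$ is *convex* if $h(A)=A$. A real function $w$ is *quasiconcave* if all the sets $\{w>r\}$ are convex, and *quasiconvex* if $-w$ is quasiconcave.

A segment space is a convex space with $h=\operatorname{co}$, and $\operatorname{co}\{a,b\}=[a,b]$. Conversely, in any convex space the sets $[a,b]=h(\{a,b\})$ satisfy (1) and (2), and $\operatorname{co}A\subset h(A)$.

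We consider three kinds of convex spaces with a topology.

(I) $Y$ is Hausdorff, and the sets $h(\{a,b\})$ are compact, connected and satisfy (3) and (4).

(II) The sets $h(\{a,b\})$ make $Y$ a regular segment space.

(III) $Y$ is pseudoconvex (JOÓ [7]). That is, for each nonempty finite $F\subset Y$ there is a continuous mapping of the simplex with vertex set $F$ onto $h(F)$ which takes the face spanned by $F'\subset F$ onto $h(F')$.

The following notion lets us treat them together. The letter $J$ denotes a nonempty subset of $I=\{0,\dots,n\}$.

DEFINITION 2.1. A convex space $(Y,h)$ with a topology is *homologically pseudoconvex* if for all $y_0,\dots,y_n\in Y$, not necessarily distinct, there are a compact Hausdorff space $K$, acyclic compact sets $B(J)\subset K$ increasing with $J$, with $B(I)=K$, and a continuous $\psi:K\to Y$ such that
$$\psi(B(J))\subset h(\{y_j:j\in J\})\quad\text{for all }J.$$

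We need a homological form of the KKM theorem. Statements of this type are well known, and we include a proof for completeness.

LEMMA 2.1. *Let $K$ be compact Hausdorff, let $B(J)\subset K$ be acyclic compact sets increasing with $J$, and let $M_0,\dots,M_n$ be closed in $K$. If $B(J)\subset\bigcup_{j\in J}M_j$ for all $J$, then $\bigcap_{i\in I}M_i\ne\emptyset$.*

PROOF. Otherwise $\mathcal U=\{K\setminus M_i:i\in I\}$ is a cover. Put
$$E=\{(y,i):y\in M_i\},\qquad \pi(y,i)=y,\qquad A(J)=E\cap(B(J)\times J).$$
Then $\pi(A(J))=B(J)$. Let $L$ be the simplex with vertex set $I$, with all its faces, and take $c$ from Lemma 1.1.

The mapping $\lambda(y,i)=i$ is simplicial from $V(E,\mathcal U)$ to $L$ and sends $V(A(J),\mathcal U)$ into the face $J$. Hence $\lambda c(J)=\varepsilon_JJ$ for each oriented face $J$, with a scalar $\varepsilon_J$. For vertices $\varepsilon_J=1$. Taking boundaries, we get $\varepsilon_J=1$ for all $J$ by induction.

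On the other hand, each simplex of $V(E,\mathcal U)$ projects into some $K\setminus M_i$, and so has no vertex labelled $i$. Thus $\lambda c(I)=0$, a contradiction. ∎

THEOREM 2.1. (a) *Spaces of the kinds* (I), (II) *and* (III) *are homologically pseudoconvex.*

(b) *Let $P$ be a convex subset of a homologically pseudoconvex space, let $y_0,\dots,y_n\in P$, and let $M_0,\dots,M_n$ be relatively closed subsets of $P$. If $h(\{y_j:j\in J\})\subset\bigcup_{j\in J}M_j$ for all $J$, then $\bigcap_{i\in I}M_i\neq\emptyset$.*

PROOF. (a) By Proposition 1.1, (I) implies (II). In case (II), apply Lemma 1.2 to the simplex with vertex set $I$ and to $u(i)=y_i$. The resulting sets $B(J)$ are acyclic by Theorem 1.1, and we take for $\psi$ the inclusion of $B(I)$ into $Y$. In case (III), use the simplex belonging to $F=\{y_0,\dots,y_n\}$, and let $B(J)$ be its face spanned by $\{y_j:j\in J\}$.

(b) In Definition 2.1 we have $\psi(K)\subset P$, so the sets $\psi^{-1}(M_i)$ are closed in $K$. Apply Lemma 2.1 to them. ∎

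We come to the main result.

THEOREM 2.2. *Let $(X,h_1)$ be a convex space. Let $(Y,h_2)$ be of one of the kinds* (I), (II), (III), *or more generally homologically pseudoconvex. Let $f,g:X\times Y\to\mathbb R$ with $f\le g$, let $\varphi:X\to Y$, and let $\mu:=\sup_{x\in X}g(x,\varphi(x))<\infty$. Let $\mathcal P$ be a family of convex subsets of $Y$, directed upward by inclusion, whose union is $Y$. Put $M_x=\{y\in Y:f(x,y)\le\mu\}$ and suppose that*

(10) *$h_2(\varphi(X_0))\subset\varphi(h_1(X_0))$ for every finite $X_0\subset X$;*

(11) *$\{x\in X:g(x,y)>\mu\}$ is convex for every $y\in Y$;*

(12) *$M_x\cap P$ is closed in $P$ for all $x\in X$ and $P\in\mathcal P$;*

(13) *if $P\in\mathcal P$ and a net in $\bigcap_{x\in\varphi^{-1}(P)}M_x$ converges to a point of $P$, then this point belongs to $\bigcap_{x\in\varphi^{-1}(P)}M_x$;*

(14) *for some $x_0\in X$, the set $M_{x_0}$ lies in a compact set $D\subset Y$, and $M_{x_0}\cap P$ is compact for every $P\in\mathcal P$.*

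*Then there is $y^*\in D$ with $f(x,y^*)\le\mu$ for all $x\in X$. In particular,* (B) *holds.*

REMARK. The second part of (14) follows from the first part and (12) if every $P\in\mathcal P$ is compact or closed. For $\mu=\infty$, inequality (B) is trivial.

PROOF. First we show that for every finite $X_0\subset X$
$$h_2(\varphi(X_0))\subset\bigcup_{x\in X_0}M_x.\tag{15}$$
Suppose that $y$ belongs to the left side only. By (10), $y=\varphi(x')$ with $x'\in h_1(X_0)$. We have $g(x,y)\ge f(x,y)>\mu$ for all $x\in X_0$. So (11) gives $g(x',\varphi(x'))>\mu$, which is impossible.

The passage to the limit follows [2] and [8]. Let $\mathcal P_0$ be the directed family of those $P\in\mathcal P$ which contain $\varphi(x_0)$. For $P\in\mathcal P_0$, the sets $M_x\cap P$, $x\in\varphi^{-1}(P)$, have the finite intersection property, by (12), (15) and Theorem 2.1. They are closed in $P$, and one of them is compact by (14). Hence they have a common point $y_P$, and $y_P\in D$.

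Let $y^*\in D$ be a cluster point of the net $(y_P)_{P\in\mathcal P_0}$. Given $x\in X$, choose $P\in\mathcal P_0$ containing $y^*$ and $\varphi(x)$. All the points $y_Q$ with $Q\supset P$ lie in $\bigcap_{x'\in\varphi^{-1}(P)}M_{x'}$, and a net of such points converges to $y^*$. By (13), $y^*\in M_x$. ∎

COROLLARY 2.1 (JOÓ–KASSAY [8], Theorem 1.3). *Let $Y$ be pseudoconvex and let $\mathcal P$ consist of the hulls of its finite subsets. With the notation above, assume* (10) *and* (13). *Suppose that $g$ is quasiconcave in $x$, that $f$ is l.s.c. in $y$ on each $P\in\mathcal P$, and that some $M_{x_0}$ lies in a compact set $D$. Then $\sup_xf(x,y^*)\le\mu$ for some $y^*\in D$.*

PROOF. The members of $\mathcal P$ are continuous images of simplices, hence compact. Apply Theorem 2.2 and the Remark. ∎

By the Remark, the same statement holds in spaces of kind (I) or (II) in which the hulls of finite sets are closed. The next corollary requires nothing of those hulls.

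COROLLARY 2.2. *Let $Z$ be a Hausdorff interval space whose intervals are compact and satisfy* (1)–(4), *or any regular segment space. Let $f\le g$ on $Z\times Z$, where $f$ is l.s.c. in the second variable and $g$ is quasiconcave in the first. Suppose that $\mu=\sup_xg(x,x)<\infty$ and that $\{y:f(x_0,y)\le\mu\}$ is compact for some $x_0$. Then there is $y^*\in Z$ with*
$$\sup_{x\in Z}f(x,y^*)\le\sup_{x\in Z}g(x,x).$$

PROOF. Take $X=Y=Z$, $h_1=h_2=\operatorname{co}$, $\varphi(x)=x$ and $\mathcal P=\{Z\}$ in Theorem 2.2. ∎

## 3. Application to fixed points

Section 2 of [8] exhibits a compact, non-Hausdorff interval space without the fixed point property. For our spaces the familiar deductions from the KKM theorem are available.

THEOREM 3.1. *Let $Z$ be a nonempty compact regular segment space, for instance a compact continuous one with connected segments.*

(a) *If $R:Z\to2^Z$ has nonempty convex values and all the sets $\{y:x\in R(y)\}$ are open, then $y\in R(y)$ for some $y$.*

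(b) *If $F:Z\to2^Z$ is u.s.c. and each $F(y)$ is nonempty, closed and has a base of convex neighbourhoods, then $y\in F(y)$ for some $y$.*

(c) *If $Z$ has finite covering dimension, then every continuous $t:Z\to Z$ has a fixed point.*

PROOF. In each case suppose that there is no fixed point.

(a) Let $f=g$ be the characteristic function of $\{(x,y):x\in R(y)\}$. Then $\mu=0$, and Corollary 2.2 gives $y^*$ with $R(y^*)=\emptyset$, a contradiction.

(b) Each $y$ has a closed neighbourhood $N$ for which there is a convex set $C$ with $F(N)\subset C$ and $N\cap C=\emptyset$. Choose finitely many such pairs $(N_k,C_k)$ with $\bigcup_k N_k=Z$, and put $R(y)=\bigcap\{C_k:y\in N_k\}$. This convex set contains $F(y)$ and does not contain $y$. The set $\{y:x\in R(y)\}$ is the complement of $\bigcup\{N_k:x\notin C_k\}$, so it is open. This contradicts (a).

(c) Let $d=\dim Z$. By (6), each point has an open neighbourhood $O$ with $O\cap S^d(t(O))=\emptyset$. Take a star refinement of the family of these sets and refine it by a cover $U_0,\dots,U_n$ of nonempty sets such that no point lies in more than $d+1$ of them. Choose $u(i)\in t(U_i)$. Lemma 1.2 and Theorem 1.1 give increasing acyclic compact sets $B(J)\subset S^{|J|-1}(u(J))$.

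The sets $Z\setminus U_i$ have no common point. By Lemma 2.1 there are $J$ and $y\in B(J)\cap\bigcap_{j\in J}U_j$. Then $|J|\le d+1$, and $\bigcup_{j\in J}U_j$ lies in one of the sets $O$. Hence $y\in O\cap S^d(t(O))$, a contradiction. ∎

## 4. Minimax theorems for two functions

When both spaces are of kind (III), the following is Theorem 3.2 of [8]. As in that paper, we argue in a product space.

THEOREM 4.1. *Let $X$ and $Y$ be nonempty homologically pseudoconvex spaces, for instance each of one of the kinds* (I), (II), (III), *and let $Y$ be compact. Let $f,g:X\times Y\to\mathbb R$ satisfy $f\le g$ and*

(16) *$f$ is quasiconcave in $x$ and l.s.c. in $y$;*

(17) *$g$ is u.s.c. in $x$ and quasiconvex in $y$.*

*Then*
$$\min_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}g(x,y).$$

PROOF. The minimum exists by lower semicontinuity. Suppose that a real number $r$ is smaller than the left side and larger than the right side.

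Finitely many sets $\{y:f(x_i,y)>r\}$ cover $Y$. Take $K_1,B_1,\psi_1$ from Definition 2.1 for the points $x_i$. Finitely many sets $\{x:g(x,y_k)<r\}$ cover the compact set $\psi_1(K_1)$. Take $K_2,B_2,\psi_2$ for the points $y_k$. Then the closed sets
$$M_{ik}=\{(s,t)\in K_1\times K_2: f(x_i,\psi_2(t))\le r\ \text{ or }\ g(\psi_1(s),y_k)\ge r\}$$
have no common point.

For a nonempty set $J$ of pairs $(i,k)$, with projections $J_1$ and $J_2$, put $B(J)=B_1(J_1)\times B_2(J_2)$. These sets increase with $J$ and are acyclic by (H4). By Lemma 2.1 there are $J$ and $(s,t)\in B(J)$ lying in no $M_{ik}$ with $(i,k)\in J$.

Put $x=\psi_1(s)$ and $y=\psi_2(t)$. The point $x$ is in the hull of $\{x_i:i\in J_1\}$, and $f(x_i,y)>r$ for $i\in J_1$. So $f(x,y)>r$ by (16). In the same way (17) gives $g(x,y)<r$. This contradicts $f\le g$. ∎

## 5. Necessity of connectedness. Counterexamples

THEOREM 5.1. *For a continuous segment space $Z$ the following are equivalent:*

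(i) *every segment is connected;*

(ii) *every nonempty compact convex set is acyclic;*

(iii) *$\min_y\sup_xf(x,y)\le\sup_xf(x,x)$ for every nonempty compact convex $C\subset Z$ and every $f:C\times C\to\mathbb R$ satisfying* (16);

(iv) (A) *holds for every nonempty compact convex $C\subset Z$ and all $f\le g$ on $C\times C$ satisfying* (16) *and* (17).

PROOF. A convex subset of $Z$ is itself a continuous segment space. So (i) implies (ii), (iii) and (iv), by Theorem 1.1, Corollary 2.2 and Theorem 4.1. Clearly (ii) implies (i).

Suppose that a segment $C$ is the union of disjoint nonempty closed sets $A$ and $B$, and pick $a\in A$, $b\in B$. Let $f=1$ on $(\{b\}\times A)\cup(\{a\}\times B)$ and $f=0$ elsewhere. Let $g=0$ on $(A\times\{a\})\cup(B\times\{b\})$ and $g=1$ elsewhere.

Then $f\le g$, $f$ is continuous in $y$, and $g$ is continuous in $x$. Each of the sets $\{x:f(x,y)>r\}$ and $\{y:g(x,y)<r\}$ is empty, a single point, or $C$. Thus (16) and (17) hold. But $\sup_xf(x,y)=1$ for every $y$, while $f(x,x)=\inf_yg(x,y)=0$ for every $x$. So both (iii) and (iv) fail. ∎

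EXAMPLE 5.1. Let $Z=\mathbb R/\mathbb Z$ with the arc length distance $d\le1/2$. Let $\Gamma(a,b)=\Gamma(b,a)$ be a shortest closed arc joining $a$ and $b$. We define intervals in four ways.

(α) $[a,b]=\Gamma(a,b)$ if $d(a,b)<2/5$, and $[a,b]=Z$ otherwise. Then (1), (2) and (3) hold.

(β) $[a,b]=\Gamma(a,b)$ if $d(a,b)\le2/5$, and $[a,b]=Z$ otherwise. Then (1), (2) and (4) hold.

(γ) $[a,b]$ is the closed neighbourhood of $\Gamma(a,b)$ of radius $5\max\{d(a,b)-2/5,0\}$. This is all of $Z$ when $d(a,b)$ is near $1/2$, so (1), (3) and (4) hold.

(δ) $[a,b]=\Gamma(a,b)$. Then (1), (2) and (5) hold.

In each case $Z$ is a compact interval space with compact intervals, and every arc of length at most $1/3$ is convex. Hence the continuous function
$$f(x,y)=\max\{d(x,y)-1/3,\,0\}$$
is quasiconcave in $x$. However, $f(x,x)=0$ for all $x$ and $\sup_xf(x,y)=1/6$ for all $y$.

So Ky Fan's inequality fails in general interval spaces. Moreover, none of (2), (3), (4) can be omitted from the first case of Corollary 2.2, and neither (3) nor (5) from the second.

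EXAMPLE 5.2. Finally we give a space of kind (I) which is not pseudoconvex and does not satisfy $S_4$.

Let $\Lambda$ be the compact long segment, with its order intervals. Let $N$ be the union of three Euclidean half-planes glued along their boundary line, with its geodesic segments. Any two of the half-planes form a convex Euclidean plane, and the geodesics are unique and vary continuously with their end points. With products of segments, $\Lambda\times N$ is of kind (I).

No path joins the two ends of $\Lambda$. Hence $\Lambda\times N$ is not pseudoconvex for any hull operation.

Write $(i;s,t)$ for the point of the $i$-th half-plane at distance $s$ from the common line and at height $t$. Put
$$p=(1;1,0),\quad a=(2;3,4),\quad a'=(2;1,2),\quad b=(3;3,-4),\quad b'=(3;1,-2).$$
Then $a'\in[p,a]$ and $b'\in[p,b]$. The segments $[a,b']$ and $[a',b]$ lie on distinct parallel lines in the plane formed by the second and third half-planes, so they are disjoint.

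Suppose that $H\supset[a,b']$ and $N\setminus H\supset[a',b]$ are both convex. If $p\in H$, then $a'\in H$. If $p\notin H$, then $b'\notin H$. Both are impossible. Thus $S_4$ fails in $N$, and therefore in $\Lambda\times N$, which contains a convex copy of $N$.

## References

[1] E. G. BEGLE, Regular convergence, *Duke Math. J.*, **11** (1944), 441–450.

[2] H. BRÉZIS, L. NIRENBERG and G. STAMPACCHIA, A remark on Ky Fan's minimax principle, *Boll. Un. Mat. Ital.*, **6** (1972), 293–300.

[3] C. H. DOWKER, Homology groups of relations, *Ann. of Math.*, **56** (1952), 84–95.

[4] K. FAN, A minimax inequality and applications, in *Inequalities III* (O. Shisha, ed.), Academic Press, New York, 1972, 103–113.

[5] F. FORGÓ and I. JOÓ, Fixed point and equilibrium theorems in pseudoconvex and related spaces, *J. Global Optim.*, **14** (1999), 27–54.

[6] C. D. HORVATH, Contractibility and generalized convexity, *J. Math. Anal. Appl.*, **156** (1991), 341–357.

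[7] I. JOÓ, On some convexities, *Acta Math. Hung.*, **54** (1989), 163–172.

[8] I. JOÓ and G. KASSAY, Convexity, minimax theorems and their applications, *Annales Univ. Sci. Budapest.*, **38** (1995), 71–93.

[9] J. KINDLER, Two-function topological minimax theorems, *J. Math. Anal. Appl.*, **225** (1998), 312–325.

[10] J. KINDLER and R. TROST, Minimax theorems for interval spaces, *Acta Math. Hung.*, **54** (1989), 39–49.

[11] S. PARK, The KKM principle in abstract convex spaces: equivalent formulations and applications, *Nonlinear Anal.*, **73** (2010), 1028–1042.

[12] S. PARK and H. KIM, Coincidence theorems for admissible multifunctions on generalized convex spaces, *J. Math. Anal. Appl.*, **197** (1996), 173–187.

[13] W. RUMP and J. SANTOSO, Convexity of momentum maps: a topological analysis, arXiv:1011.2266.

[14] P. SAVELIEV, Fixed points and selections of set-valued maps on spaces with convexity, *Int. J. Math. Math. Sci.*, **24** (2000), 595–612.

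[15] E. H. SPANIER, *Algebraic Topology*, McGraw-Hill, New York, 1966.

[16] L. L. STACHÓ, Minimax theorems beyond topological vector spaces, *Acta Sci. Math. Szeged*, **42** (1980), 157–164.

[17] M. VAN DE VEL, A selection theorem for topological convex structures, *Trans. Amer. Math. Soc.*, **336** (1993), 463–496.

[18] M. VAN DE VEL, *Theory of Convex Structures*, North-Holland, Amsterdam, 1993.

[19] A. D. WALLACE, A theorem on acyclicity, *Bull. Amer. Math. Soc.*, **67** (1961), 123–124.

[20] P. A. WHITE, Regular convergence, *Bull. Amer. Math. Soc.*, **60** (1954), 431–443.

[21] S. XIANG, S. XIA and J. CHEN, KKM lemmas and minimax inequality theorems in abstract convexity spaces, *Fixed Point Theory Appl.*, **2013**, Article 209.

[22] Y. XU and X. WU, A section theorem in interval space with applications, *Taiwanese J. Math.*, **2** (1998), 321–327.
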